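\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A Super-Polylogarithmic Wiring Bound for Iterative Decoding of LDPC Codes Near Erasure Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is proved that belief propagation cannot approach the capacity of a binary erasure channel with polylogarithmic wiring per bit on an ordinary Tanner graph. Suppose that an unpunctured LDPC code of length $n\ge\epsilon^{-2}$ has design rate within $\epsilon$ of capacity and is decoded by belief propagation with probability at least $1/2$. Then any placement of its nodes at distinct points of a grid of fixed dimension has total wire length $n\exp(\Omega(\sqrt{\log(1/\epsilon)}))$. Nothing is assumed about degrees, girth, the choice of the graph, or the number of iterations. The same bound follows for the area, and hence the energy per clock cycle, of directly implemented decoders with unsplit nodes. Earlier bounds for all Tanner graphs were polylogarithmic in $1/\epsilon$ per bit. A second theorem shows that the extra cost is due to the decoding algorithm: under maximum-likelihood decoding, Tanner graphs of area $O(n\log^5(1/\epsilon))$ come within $\epsilon$ of capacity on every binary-input symmetric channel with finite output alphabet and capacity in $(0,1)$.
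\end{abstract}

\section{Introduction}

A directly implemented decoder for a low-density parity-check (LDPC) code \cite{Gallager} has a wire for each edge of a Tanner graph. In Thompson's model \cite{Thompson}, its energy per clock cycle is proportional to its area. Blake and Kschischang \cite{BK} asked how this area must grow as the gap $\epsilon$ to capacity shrinks. For graphs drawn from the configuration model, they obtained an almost sure bound on the area per bit that is polynomial in $1/\epsilon$. For all graphs, they obtained only $\Omega(\log^2(1/\epsilon))$. They noted that a designer might escape the first bound by connecting nearby nodes, and left open whether such codes could perform well.

We show that the answer depends on the decoder. Our main result is that belief propagation on the erasure channel needs wire length $\exp(\Omega(\sqrt{\log(1/\epsilon)}))$ per bit, which exceeds every power of $\log(1/\epsilon)$. This holds for every sufficiently long unpunctured Tanner graph whose design rate is within $\epsilon$ of capacity, in any fixed dimension. Our second result is that, under maximum-likelihood decoding, the bound of \cite{BK} on the area of the graph is tight up to the power of the logarithm. No argument that uses only the existence of a reliable decoder could therefore prove the first result.

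The idea of the lower bound is as follows. Near capacity, almost every check must resolve an erasure. In a region of moderate size, typically no check is wasted, and this remains true when a few erasures are removed. We show that a region with small boundary contains, at some moment of decoding, a cycle whose checks have few unresolved neighbors off the cycle. Removing those erasures should waste a check. The difficulty is that the rest of the decoder may notice the removal and proceed in a different order. We isolate the variables for which this can happen, and show that they are rare by running the decoder backward.

Section~\ref{sec:back} reviews related work. Section~\ref{sec:def} gives definitions and lemmas, and Section~\ref{sec:main} proves the main theorem, which concerns partitions of Tanner graphs. Section~\ref{sec:circ} derives the circuit bounds, and Section~\ref{sec:ml} treats maximum-likelihood decoding.

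\section{Background}\label{sec:back}

\subsection{Related Work on LDPC Scaling Rules}

The closest earlier result is the bound for all graphs in \cite{BK}. It combines Sason's logarithmic lower bound on the average degree \cite{Sason} with a bound on the area of a graph with many edges. The corresponding bound in the journal version \cite{BKjournal} is also polylogarithmic per bit. Ganesan \emph{et al.} \cite{GGRG} bound the wiring area of regular LDPC codes in terms of girth, which requires the decoding neighborhoods to be trees. The general bounds of \cite{BKgeneral,Grover} apply to all codes, and grow as the square root of a logarithm. Blake \cite{Blake} recently constructed LDPC decoders that meet such general bounds up to polylogarithmic factors, but these are not shown to approach capacity.

\subsection{Related Work on Graphs and Erasure Decoding}

We use the description of erasure decoding by peeling and stopping sets \cite{RU}. Supplying extra variables to a stalled decoder, and counting the checks that become redundant, is the idea of the Maxwell decoder \cite{MMU}. Our backward process is peeling on the transposed graph, as in LT decoding \cite{Luby} and erasure quantization \cite{MY}. Changing a few random bits to produce an event that must be rare is a standard method in percolation \cite{BuKe}. Short cycles are obtained from the Moore bound \cite{AHL}. The construction in Section~\ref{sec:ml} has the shape of a fat-tree \cite{Leiserson}.

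\section{Definitions and Main Lemmas}\label{sec:def}

\subsection{Graph Theory Definitions}

A Tanner graph is a simple bipartite graph on \emph{variables} and \emph{checks}. We discard isolated checks. For a set $K$ of variables, let $C(K)$ be the set of checks all of whose neighbors lie in $K$. These are \emph{internal} to $K$. The \emph{boundary} $\partial K$ consists of the variables of $K$ adjacent to a check outside $C(K)$. The boundary of a partition of the variables is the union of the boundaries of its parts. The boundary of the common refinement of two partitions is the union of their boundaries.

\begin{lem}[\cite{AHL}]\label{lem:moore}
A multigraph with $N$ vertices and average degree at least $\delta>2$ has a cycle of length at most $2\log_{\delta-1}N+2$.
\end{lem}

\subsection{Circuit Model}

A circuit lies on a planar grid, and each grid square carries at most two wires. Its area $A$ is the number of occupied squares. A computation of $\tau$ clock cycles has energy proportional to $A\tau$, as in \cite{BK}. A circuit \emph{directly implements} a Tanner graph if it contains disjoint connected subcircuits for the nodes, joined by separate wires for the edges. Its nodes are \emph{unsplit} if each of these subcircuits fills its own square block of the grid.

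\subsection{LDPC Decoders}

Fix $0<p<1$. Each variable lies in the erased set $S$ independently with probability $p$. The \emph{peeling decoder} repeatedly \emph{uses} a check with exactly one unresolved neighbor to resolve that neighbor. A \emph{stopping set} is a set of variables in which no check has exactly one neighbor. In any order, peeling ends at the largest stopping set contained in $S$. Belief propagation, with any schedule, resolves no more than peeling does \cite{RU}.

\begin{defn}
A Tanner graph with $n$ variables is \emph{$\epsilon$-close to capacity} if $n\ge\epsilon^{-2}$, it has at most $(p+\epsilon)n$ checks, and with probability at least $1/2$ peeling leaves at most $\epsilon n$ variables unresolved.
\end{defn}

The last condition holds if the block error probability is at most $1/2$, or if the bit erasure probability after decoding is at most $\epsilon/2$.

We will use three nested partitions of the variables, into \emph{small}, \emph{medium} and \emph{large} parts. Their sizes are at most $m_1$, $m_2$ and $m_3$, where $2\le m_1\le m_2\le m_3$. Boundary variables of large parts are called \emph{terminals}. Fix an ordering of the checks in which those internal to large parts come first, and always use the first usable check.

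Consider a large part $K$. The variables $h_1,\dots,h_T$ of $K$ that are resolved by checks outside $C(K)$, in order, are its \emph{hints}. They are terminals. Let $U_t$ be the set of unresolved variables of $K$ just before $h_t$ is resolved, and let $U_{T+1}$ be the final unresolved set. Thus $U_t$ is the largest stopping set for $C(K)$ in $(S\cap K)\setminus\{h_1,\dots,h_{t-1}\}$. Since other checks see only the terminals of $K$, we have the following fact.
\begin{itemize}
\item[(H)] Given $S\setminus K$, the sets $U_1\cap\partial K,\dots,U_t\cap\partial K$ determine $h_t$, or determine that there is no further hint.
\end{itemize}

\begin{defn}
The part $K$ is \emph{exact} for $S$ if $U_{T+1}=\emptyset$ and every check of $C(K)$ is used.
\end{defn}

Equivalently, $U_{T+1}=\emptyset$ and $|S\cap K|=|C(K)|+T$. Exactness therefore does not depend on the order in which internal checks are used between hints.

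Suppose that $K$ is exact. Each erased variable $v\in K$ other than a hint is the \emph{output} of one check $c(v)\in C(K)$. The other erased neighbors of $c(v)$ are the \emph{parents} of $v$. This defines an acyclic directed graph, so we may speak of children, ancestors and descendants. The \emph{time} $t(v)$ is the largest $t$ with $v\in U_t$, or $0$ if there is none. Since $U_t$ is a stopping set, every output of time $t\ge1$ has a parent of time $t$.

\begin{defn}
For $f\in U_t$, let $R_t(f)$ be the smallest set that contains $f$ and contains every output $v\in U_t$ all of whose parents in $U_t$ belong to the set. Put $R(f)=R_{t(f)}(f)$. The variable $f$ is a \emph{bottleneck} if $R(f)$ contains a terminal. A part that is not exact has no bottlenecks.
\end{defn}

The members of $R_t(f)$ other than $f$ are descendants of $f$, and all have time $t(f)$. Also $R_t(f)\subseteq R(f)$, and $R(v)\subseteq R(f)$ for $v\in R(f)$.

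\subsection{Removing Erasures}

Write $S-f$ for $S\setminus\{f\}$.

\begin{lem}\label{lem:delete}
Let $K$ be exact for $S$. Suppose that $c\in C(K)$ has at least three neighbors in $U_t$, and that its output $f$ is not a bottleneck.
\begin{itemize}
\item[(a)] For the erased set $S-f$, the first $t$ hints are unchanged, and for $s\le t$ the $s$th unresolved set is $U_s\setminus R_s(f)$.
\item[(b)] If $t(f)=t$, then $K$ is not exact for $S-f$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Let $s\le t$. Peeling from $U_s-f$ resolves all of $R_s(f)$. Suppose that a check $c'\in C(K)$ has exactly one neighbor $v$ in $U_s\setminus R_s(f)$. Its output lies in $U_s$ and, by the definition of $R_s(f)$, is not $v$. If the output is in $R_s(f)-f$, then all neighbors of $c'$ in $U_s$ lie in $R_s(f)$, which is false. Hence $c'=c$. But $c$ has at least two neighbors in $U_s$ that are parents of $f$, and these lie outside $R_s(f)$. Thus $U_s\setminus R_s(f)$ is a stopping set for $C(K)$. It has the same terminals as $U_s$, so (a) follows from (H) by induction on $s$.

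In (b), the next unresolved set is $U_{t+1}$, since $f\notin U_{t+1}$. By (H), all $T$ hints are unchanged, while $K$ has one erasure fewer.
\end{IEEEproof}

\begin{defn}
A small part $Q\subseteq K$ is \emph{clean} for $S$ if $K$ is exact for $S$ and for each $S-v$ with $v\in K$, and $Q$ contains no bottleneck for $S$. It is \emph{$k$-clean} if it is clean for $S\setminus F$ whenever $F\subseteq Q$ and $|F|\le k$.
\end{defn}

At time $t$, a \emph{link} is a check of $C(K)$ with exactly two neighbors in $U_t$. The \emph{cost} of a check is its number of neighbors in $U_t$ minus two. The cost of a cycle is the sum of the costs of its checks.

\begin{lem}\label{lem:clean}
Let $Q\subseteq K$ be $k$-clean, with $k\ge2$.
\begin{itemize}
\item[(a)] We have $U_1=S\cap K$. Each check of $C(Q)$ has more than $k$ erased neighbors. Their times, in decreasing order, satisfy $t_1=t_2>t_3>\dots>t_{k+1}$.
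\item[(b)] At any time $t$, a cycle on $U_t\cup C(K)$ whose checks of positive cost all lie in $C(Q)$ has cost greater than $k$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
(a) If $v\in(S\cap K)\setminus U_1$, then $S-v$ gives the same hints with one erasure fewer, contradicting exactness. If a check of $C(Q)$ had at most $k$ erased neighbors, removing them from $S$ would leave it unused. We have $t_1=t_2$ because $U_{t_1}$ is a stopping set.

The strict inequalities follow from this claim, which we prove by induction on $k\ge0$. If $Q$ is $k$-clean, and $c\in C(Q)$ has at least three neighbors in $U_t$ and at most $k$ in $U_{t+1}$, then at most one neighbor of $c$ has time $t$.

Suppose that two neighbors $x,y$ have time $t$, and let $f$ be the output of $c$. Lemma~\ref{lem:delete}(b) gives $t(f)>t$, so $k\ge1$. Pass to $S-f$ using Lemma~\ref{lem:delete}(a). The set $R_t(f)$ contains no variable of time $t$. The steps that resolved $x$ and $y$ after $h_t$ can therefore be repeated, and they do not use $c$. If $x,y$ are now the only neighbors of $c$ in the $t$th unresolved set, then $c$ is never used, contradicting exactness. Otherwise we have a counterexample for $k-1$, since the new $(t+1)$st unresolved set is contained in $U_{t+1}-f$.

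(b) Take a counterexample of least cost, over all $S$ and all $k\ge0$. The first variable of the cycle to be resolved is not the output of a check on the cycle. Hence some check $c$ of the cycle has its output $f$ off the cycle. Then $c$ has positive cost, so $k\ge1$, $f\in Q$, and $f$ is not a bottleneck. If $R_t(f)$ misses the cycle, Lemma~\ref{lem:delete}(a) gives a cheaper counterexample for $S-f$ and $k-1$.

So $R_t(f)$ meets the cycle. Let $v\in R_t(f)-f$. It is not a bottleneck, and all neighbors of $c(v)$ in $U_t$ have time $t(v)$. By Lemma~\ref{lem:delete}(b) and cleanliness, $c(v)$ is a link. Thus a path of links inside $R_t(f)$ leads from $f$ to a variable $x$ of the cycle, and meets the cycle only at $x$.

Let $z$ be a neighbor of $c$ on the cycle. It is a parent of $f$, so $z\notin R_t(f)$. No link leaves $R_t(f)$, since $U_t\setminus R_t(f)$ is a stopping set. The arc of the cycle from $x$ to $z$ that avoids $c$ therefore has positive cost. Replacing it by the path from $x$ to $f$ gives a cheaper cycle.
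\end{IEEEproof}

The next two lemmas are proved in Appendices~\ref{app:count} and~\ref{app:neck}.

\begin{lem}\label{lem:count}
For each $0<\eta\le1$ there is a constant $\kappa$ such that, if $k\ge\kappa\ln m_1$, every $k$-clean small part satisfies
\[
|S\cap Q|\le4|\partial Q|^{1+\eta}.
\]
\end{lem}

\begin{lem}\label{lem:neck}
Let $K$ be a large part, let $b=|\partial K|$, and let $b'$ be the total size of the boundaries of its medium parts. The expected number of bottlenecks in $K$ is
\[
O\left(b'\ln m_2+m_2^{7}\,b\ln m_3\right),
\]
where the constant depends only on $p$.
\end{lem}

\section{Main Theorem}\label{sec:main}

\begin{thm}\label{thm:main}
For every $0<p<1$ and $0<\gamma\le1$ there are $c,\epsilon_0>0$ with the following property. Let a Tanner graph with $n$ variables be $\epsilon$-close to capacity, with $\epsilon\le\epsilon_0$. Then there is an $m\in[1,\epsilon^{-1/4}]$ such that every partition of the variables into parts of size at most $m$ has more than
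\[
n\,m^{-\gamma}\exp\left(c\sqrt{\ln(1/\epsilon)}\right)
\]
boundary variables.
\end{thm}

\begin{rem}
A graph with short wires can be cut into regions of any size $m$ so that the fraction of boundary variables decays as a power of $m$. The theorem limits how soon this decay can begin.
\end{rem}

\begin{IEEEproof}
Put $L=\ln(1/\epsilon)$, and take $\kappa$ from Lemma~\ref{lem:count} with $\eta=\gamma/2$. For a small constant $c_0>0$, set
\[
m_1=e^{c_0\sqrt L},\quad m_2=\epsilon^{-\gamma/32},\quad m_3=\epsilon^{-1/4},\quad a=m_1^{\gamma/4},\quad k=\lceil\kappa\ln m_1\rceil .
\]
Suppose that the conclusion fails with $c=c_0\gamma/4$. Taking common refinements, we obtain nested partitions with parts of size at most $m_i$ and boundaries of size at most $3an\,m_i^{-\gamma}$, for $i=1,2,3$.

Let $\mathcal D$ be the event that at most $\epsilon n$ variables remain unresolved. Write $P'$ and $\Ex'$ for probability and expectation given $\mathcal D$. Then $\Ex'X\le2\Ex X$ for $X\ge0$. As $|S|$ has variance at most $n/4$,
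\begin{equation}\label{eq:size}
\Ex'|S|\ge pn-\sqrt n\ge(p-\epsilon)n .
\end{equation}

A large part that is not exact has an unresolved variable or an unused internal check. On $\mathcal D$, there are at most $(p+3\epsilon)n-|S|$ of these in all. Under $P'$, the expected number of large parts that are not exact is therefore at most $4\epsilon n$.

For fixed $F$, the map $S\mapsto S\setminus F$ is injective on sets containing $F$. It preserves $\mathcal D$ and multiplies probabilities by $((1-p)/p)^{|F|}$. So for any family $\mathcal B$ of erased sets,
\begin{equation}\label{eq:change}
P'(F\subseteq S,\ S\setminus F\in\mathcal B)\le(1-p)^{-|F|}P'(\mathcal B).
\end{equation}
Apply this with $|F|\le1$. The large parts that fail to be exact for $S$, or for some $S-v$ with $v$ in the part, contain $O(m_3^2\epsilon n)=O(n\sqrt\epsilon)$ variables in expectation.

Since $m_3^{-\gamma}=m_2^{-8}$, Lemma~\ref{lem:neck} bounds the expected total number of bottlenecks by $O(anL\,m_2^{-\gamma})$. The expected number of variables in small parts that are not clean is thus
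\[
O\left(n\sqrt\epsilon+m_1anL\,\epsilon^{\gamma^2/32}\right)\le n\,\epsilon^{\gamma^2/40}
\]
for small $\epsilon$. By (\ref{eq:change}), replacing ``clean'' by ``$k$-clean'' multiplies this bound by at most
\begin{equation}\label{eq:loss}
\left(1+\frac{m_1}{1-p}\right)^{k}\le e^{2\kappa c_0^2L}\le\epsilon^{-\gamma^2/80},
\end{equation}
where we have chosen $c_0^2=\gamma^2/(160\kappa)$ and taken $\epsilon$ small.

Each $k$-clean part has at most $4m_1^{\gamma/2}|\partial Q|$ erasures, by Lemma~\ref{lem:count}. Summing over all small parts,
\[
\Ex'|S|\le n\,\epsilon^{\gamma^2/80}+12\,n\,m_1^{-\gamma/4}.
\]
For small $\epsilon$ this contradicts (\ref{eq:size}).
\end{IEEEproof}

\section{Bounds for LDPC Decoder Circuits}\label{sec:circ}

\begin{cor}\label{cor:length}
Fix $p$ and a dimension $D$. Place the nodes of a Tanner graph that is $\epsilon$-close to capacity at distinct points of $\mathbb Z^D$. As $\epsilon\to0$, the total length of its edges is at least $n\exp(\Omega(\sqrt{\ln(1/\epsilon)}))$.
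\end{cor}

\begin{IEEEproof}
Let the total rectilinear length be $an$. Given $m\ge1$, put $\ell=\lfloor m^{1/D}\rfloor$. A randomly shifted grid of cubes of side $\ell$ cuts at most $an/\ell$ edges in expectation. Fix a shift that cuts no more than this, and partition the variables by cube.

Each boundary variable is adjacent to a check with a cut edge. Checks of degree at most $\sqrt\ell$ account for at most $an/\sqrt\ell$ boundary variables. The edges at a check of degree $\delta$ have total length $\Omega(\delta^{1+1/D})$, so the checks of larger degree have $O(an\,\ell^{-1/(2D)})$ edges in all. The boundary therefore has size $O(an\,m^{-\gamma})$ with $\gamma=1/(2D^2)$. Apply Theorem~\ref{thm:main}.
\end{IEEEproof}

\begin{cor}\label{cor:area}
Fix $p$, and let a circuit directly implement a Tanner graph that is $\epsilon$-close to capacity. If its nodes are unsplit, then as $\epsilon\to0$,
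\[
A\ge n\exp\left(\Omega\left(\sqrt{\ln(1/\epsilon)}\right)\right).
\]
Its energy per bit is thus at least $\tau\exp(\Omega(\sqrt{\ln(1/\epsilon)}))$. If the nodes are arbitrary connected subcircuits and all degrees are at most $\Delta$, the same bounds hold after division by $\Delta^2$.
\end{cor}

\begin{IEEEproof}
Represent each node by one grid square of its subcircuit. A block of side $\sigma$ has at most $4\sigma$ wires, and extending them to its representative adds length $O(\sigma^2)$. With unsplit nodes the total edge length is therefore $O(A)$, and Corollary~\ref{cor:length} applies.

In general, some shift of a grid of squares of side $\lfloor\sqrt m\rfloor$ cuts the circuit in $O(A/\sqrt m)$ places. Partition the variables by the positions of their representatives. A check is internal to a part unless its subcircuit, one of its edges, or the subcircuit of one of its neighbors is cut. Each cut thus accounts for at most $\Delta$ checks and $\Delta^2$ boundary variables. Apply Theorem~\ref{thm:main} with $\gamma=1/2$.
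\end{IEEEproof}

\subsection*{Limitations of Result}

The bound is smaller than every positive power of $1/\epsilon$. We do not know whether a polynomial bound holds for all graphs. The square root in the exponent comes from (\ref{eq:loss}), where each of $O(\log m_1)$ removed erasures costs a factor of order $m_1$.

The lower bounds concern the erasure channel and the standard decoding rule. The gap is measured by the design rate, so redundant checks count against it. The proof also needs every variable to be transmitted, and does not cover graphs with punctured variables.

\section{Tanner Graphs of Small Area}\label{sec:ml}

\begin{thm}\label{thm:ml}
Fix a binary-input memoryless symmetric channel with finite output alphabet and capacity $0<C<1$. There are Tanner graphs with $n\to\infty$ that have design rate at least $C-O(\sqrt{(\log n)/n})$, degrees $O(\log n)$, maximum-likelihood block error probability at most $1/n$, and layouts of area $O(n\log^5n)$ with unsplit nodes.
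\end{thm}

The proof is in Appendix~\ref{app:ml}. Consecutive lengths in the construction have bounded ratio. For each small $\epsilon$, it therefore gives a gap of at most $\epsilon$ with area $O(\log^5(1/\epsilon))$ per bit.

\begin{rem}
The area is that of the graph, and does not include a maximum-likelihood decoder. On the erasure channel, Corollary~\ref{cor:area} shows that belief propagation fails on these graphs with probability greater than $1/2$ when $n$ is large.
\end{rem}

\section{Conclusion}

Capacity-approaching LDPC codes can be wired with polylogarithmic area per bit. On the erasure channel, no unpunctured graph with so little wiring approaches capacity in design rate under belief propagation, however many iterations are allowed. A third dimension does not remove this obstruction. Whether the wiring needed for belief propagation is polynomial in $1/\epsilon$ remains open.

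\appendices

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

Put $V=S\cap Q$ and $b=|\partial Q|$. In this appendix, checks are members of $C(Q)$. Their outputs are distinct members of $V$, and include all of $V\setminus\partial Q$. So $|V|-b\le|C(Q)|\le|V|$.

Among the variables of $V$ with a given time, the first to be resolved has no parent of that time in $Q$. It is not the output of a check of $C(Q)$, so it lies in $\partial Q$. Hence at most $b$ times occur in $V$, and we may assume $b\ge1$. Renumber these times consecutively. Lemma~\ref{lem:clean} remains valid, with $\{v\in V:t(v)\ge t\}$ as the unresolved set for any integer $t$.

For a check $c$, let $v_j$ be its erased neighbor of time $t_j$, and put $g_j=t_j-t_{j+1}$. Then $1\le g_j<m_1$ for $2\le j\le k$. Let $d\ge8/\eta$ be an integer depending only on $\eta$, to be chosen below, and take $\kappa$ large in terms of $d$. Define
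\[
F(w)=b+\#\{c:\ t_1-t_{d+1}<w\}.
\]
For an interval $I=[t,t+w)$, join two variables with times in $I$ whenever they are the unresolved neighbors of a link at time $t$. By Lemma~\ref{lem:clean}(b), the result is a forest. Call its components the \emph{clusters} of $I$.

\emph{Step 1: if the integers are partitioned into intervals of length $w$, the total number $N$ of clusters is at most $4F(w)$.}

For a check $c$, let $j(c)\ge2$ be the number of its erased neighbors whose times lie in the same interval as $t_1$. Let $X$ be the number of checks with $3\le j(c)\le d$. Then
\[
N=|V|-\#\{c:j(c)=2\}\le F(w)+X .
\]
Join each of these $X$ checks to the clusters of $v_1,v_2,v_3$. This bipartite multigraph has $N+X\le2m_1$ vertices and $3X$ edges. If $X>3N/4$, its average degree exceeds $18/7$, and Lemma~\ref{lem:moore} gives a cycle of length $O(\ln m_1)$. The cycle belongs to a single interval. Filling in paths within its clusters gives a cycle of the Tanner graph whose cost, at the start of that interval, is $O(d\ln m_1)\le k$. This contradicts Lemma~\ref{lem:clean}(b). Hence $X\le3N/4$ and $N\le4F(w)$.

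\emph{Step 2: for integers $w,i\ge1$ with $id\le2d+\log_2m_1+1$,}
\begin{equation}\label{eq:gaps}
\sum_c\ \sum_{\substack{3\le j\le id\\ g_{j-1}\le w}}\min(g_j/w,1)\le2^{i+3}F(2w).
\end{equation}

Consider the interval $[t,t+2w)$. For each check and each $3\le j\le id$ with $t_{j+1}<t\le t_j$ and $t_{j-1}<t+2w$, draw an edge between the clusters of $v_j$ and $v_{j-1}$. Each check gives at most one edge, and its cost at time $t$ is $j-2$. If there were more than $2^i$ edges per cluster, Lemma~\ref{lem:moore} would give a cycle with at most $(2/i)\log_2m_1+2$ edges. The corresponding cycle of the Tanner graph would have cost at most $2d\log_2m_1+2id\le k$, which is impossible.

Now sum over all integers $t$. The intervals form $2w$ partitions, so by Step 1 there are at most $2^{i+3}wF(2w)$ edges in all. A pair $(c,j)$ with $g_{j-1}\le w$ gives an edge whenever $t_j-\min(g_j,w)<t\le t_j$. This proves (\ref{eq:gaps}).

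\emph{Step 3: choice of scale.}

From now on $w$ ranges over $1,2,4,\dots$. Let $w_0$ maximize $F(w)/w^\eta$. Multiply (\ref{eq:gaps}) by $4^{-i}(w_0/w)^{\eta/2}$, and sum over the permitted $i$ and over $w\le w_0$. The right side is at most $\Gamma F(w_0)$, where $\Gamma=16/(1-2^{-\eta/2})$.

We bound from below the contribution to the left side of a check counted in $F(w_0)$. Such a check has $g_2,\dots,g_d\le w_0$. Put $j_0=2$, and let $j_1<\dots<j_s$ be the indices $j\ge3$ with $g_j>g_{j-1}/2$, up to the first that exceeds $d$. The gaps lie in $[1,m_1)$, so $j_s$ exists and is at most $d+\log_2m_1+1$.

Fix $1\le r\le s$, and put $j=j_r$ and $\ell=j_r-j_{r-1}$. Then $g_{j-1}\le2^{1-\ell}w_0$. Let $w$ be the least power of two with $w\ge g_{j-1}$. We have $w\le2^{1-\ell}w_0$ and $g_j/w>1/4$. With $i=\lceil j/d\rceil\le2+\ell/d$, the term indexed by $(i,w,j)$ is at least
\[
\tfrac14\cdot4^{-2-\ell/d}\cdot2^{(\ell-1)\eta/2}\ge2^{-7}2^{\eta\ell/4}\ge2^{-9}\eta\ell .
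\]
Summing over $r$, the check contributes at least $2^{-9}\eta(d-1)$. Choose $d$ so that this is at least $2\Gamma$. Then $F(w_0)-b\le F(w_0)/2$, so $F(w_0)\le2b$.

Finally, take a power of two $w$ with $b\le w<2b$. Every check is counted in $F(w)$, and so
\[
|V|\le F(w)\le F(w_0)w^\eta\le4b^{1+\eta}.
\]
This proves the lemma.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:neck}}\label{app:neck}

We may assume $b\ge1$. We may also assume $|C(B)|\le m_2$ for each medium part $B\subseteq K$, since otherwise $K$ is never exact. In this appendix, checks are members of $C(K)$. A variable is \emph{inner} if it is not on the boundary of its medium part. Terminals are not inner. Put
\[
r=\left\lceil\frac{3\ln m_2}{\ln(1/p)}\right\rceil,\qquad\theta=p^{2r},\qquad\alpha=m_2^2p^r .
\]

\emph{Step 1: an ordering.}

Suppose that $K$ is exact. Its erased variables can be listed so that parents precede children and each $R(f)$ is an interval beginning with $f$. To list $R(f)$, write $f$. Then, while possible, choose an unwritten $v\in R(f)$ whose parents are all written, and list $R(v)$ recursively. No member of $R(v)$ has been written at that point, since the members other than $v$ are its descendants. The full list consists of the variables of time $0$, in the order of their resolution, followed by $R(h_1),\dots,R(h_T)$. Here $R(h_t)$ is the set of all variables of time $t$.

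Let $\pi(S)$ be the sequence of terminals that are outputs, in the reverse of this order.

\emph{Step 2: a backward exploration.}

For any fixed sequence $\pi$ of distinct terminals, consider the following procedure. Initially all checks are unclaimed. An untested nonterminal variable is \emph{ready} if at most one of its checks is unclaimed. To \emph{test} it, reveal whether it is erased. If so, it \emph{claims} its unclaimed check, and if it has none there is a \emph{conflict}. Test ready variables in a fixed order of priority, with inner variables first. When none is ready, the next terminal of $\pi$ claims its unclaimed check. Stop if $\pi$ is exhausted or that terminal does not have exactly one unclaimed check.

After an initial run, the tests of inner variables come in \emph{bursts}. Each burst follows a claim by a variable that is not inner, stays in one medium part, and continues until no inner variable is ready. There are at most $b'$ bursts. For fixed $\pi$, the untested nonterminal variables remain independently erased with probability $p$.

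Suppose now that $K$ is exact and $\pi=\pi(S)$. We verify by induction that there is no conflict, and that each output $v$ claims $c(v)$ after all its children have claimed. Until $v$ claims, $c(v)$ is unclaimed. The other checks of $v$ are those of its children, so $c(v)$ is its only unclaimed check exactly when they have all claimed. In particular, this holds for the last output in the list that has not yet claimed. When nothing is ready, that output must be a terminal, and it is the next member of $\pi$.

Let $f$ be an inner bottleneck, and let $\beta$ be the first terminal in the interval $R(f)$. Then $f$ claims after its descendant $\beta$. No terminal lies between them in the list, so $f$ claims before the next member of $\pi$ does. Thus all bottlenecks $f$ that claim in one burst have a common terminal $\beta\in R(f)$.

Walk backward from $\beta$ to the hint along parents of the same time. This walk stays in $R(f)$ until it reaches $f$. So all the bottlenecks of one burst lie on a single directed path. Every variable between two of them on this path claims in the same burst.

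\emph{Step 3: deep bursts.}

Return to an arbitrary $\pi$, and fix the state at the start of a burst. Let $W$ be a set of untested inner variables of the medium part, and run the burst as if exactly the members of $W$ were erased. The set of checks claimed does not depend on the order of the tests. Neither does the number of conflicts, which is the number of members of $W$ whose checks are all eventually claimed, minus the number of new claims. In particular, if $W$ has a conflict, so does each superset.

If $W$ has no conflict, the matching of variables to the checks they claim is also independent of the order. Indeed, one order makes their incidence matrix triangular, so it has only one perfect matching. Each newly claimed check $c$ therefore has a unique minimal subset of $W$ that causes it to be claimed. Call this its \emph{support}. It consists of the variable $v$ that claims $c$, together with the supports of the other newly claimed checks of $v$.

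Call the burst \emph{deep} if it has no conflict and some support has more than $r$ elements. By Step 2, when $K$ is exact and $\pi=\pi(S)$, a burst containing more than $r$ bottlenecks is deep.

Given the state at its start, a burst either has a conflict with probability at least $\theta$, or is deep with probability at most $\alpha$. The first alternative holds if some set of at most $2r$ variables has a conflict. Suppose that none does. Then each check has at most one support of size at most $r$, over all $W$, since the union of two such supports has no conflict. In a deep burst, consider the first check $c$ claimed with a support larger than $r$, and the variable $v$ claiming it. That support is determined by the pair $(v,c)$. There are at most $m_2^2$ pairs, and each support is entirely erased with probability at most $p^r$. This proves the second alternative.

\emph{Step 4: counting.}

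Give a burst the weight $0$ if it has a conflict, $1+\theta$ if it is deep, and $1$ otherwise. In either case of Step 3, its conditional expected weight is at most $1+\theta\alpha$. For fixed $\pi$, the expected product of the weights is therefore at most $e^{\theta\alpha b'}$.

Let $X$ be the number of deep bursts for $\pi(S)$ when $K$ is exact, and let $X=0$ otherwise. There are at most $(m_3+1)^b$ sequences $\pi$. Summing over them and using Jensen's inequality,
\[
(1+\theta)^{\Ex X}\le1+(m_3+1)^be^{\theta\alpha b'} .
\]
Since $\ln(1+\theta)\ge\theta/2$, we obtain
\[
\Ex X\le2\theta^{-1}b\ln(2m_3+2)+2\alpha b' .
\]
At most $b'$ bottlenecks are not inner, so there are at most $(r+1)b'+m_2X$ bottlenecks in all. The lemma follows from $\alpha\le1/m_2$ and $\theta^{-1}\le p^{-2}m_2^6$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:ml}}\label{app:ml}

\emph{Construction.} Put $H=1-C$. Take a complete $4$-ary tree of large height $J$, and let $s=\lambda J$ for a large integer constant $\lambda$. A vertex $v$ of height $j$ owns a \emph{bundle} $B_v$ of $s_v=2^js$ variables. We regard this bundle as the edge from $v$ to its parent. Let $D_v$ be the union of the bundles in the subtree at $v$, including $B_v$. Then $4^js\le|D_v|<2\cdot4^js$, so $n=\Theta(4^Js)$ and $\ln n\le2J$ for large $J$.

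Let $N_v$ be the union of $B_v$ and the bundles of the children of $v$. Assign checks to vertices so that the subtree at each $v$ has exactly
\begin{equation}\label{eq:checks}
\lceil H(|D_v|-s_v/2)\rceil
\end{equation}
checks. The number at $v$ itself is within $4$ of $H|N_v|/2$, and so lies between $Hs_v/3$ and $2s_v$. Each check at $v$ contains each variable of $N_v$ independently with probability $2^{-j-1}$. Finally, add a check of degree one on each variable of the root bundle.

There are at most $Hn+\sqrt{ns}$ checks, which gives the stated rate. All expected degrees are $O(s)$. By the Chernoff bound, all degrees are $O(s)$ with probability tending to one.

\emph{Error probability.} A word of weight $w$ on $N_v$ satisfies a given random check at $v$ with probability
\[
\tfrac12\left(1+(1-2^{-j})^w\right)\le\tfrac12\left(1+e^{-w2^{-j}}\right)\le e^{-\min(w2^{-j},1)/4}.
\]
Choose $0<\xi<1/2$ with binary entropy $h(\xi)\le H/72$. The expected number of nonzero words on $N_v$ of weight at most $\xi|N_v|$ that satisfy all checks at $v$ is at most
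\[
\sum_{w\ge1}\left(ne^{-Hs/12}\right)^w+2^{3s_vh(\xi)}e^{-Hs_v/12}\le n^{-4}.
\]
We count the existence of such a word, at any vertex, as an error.

By symmetry of the channel, it suffices to recover a uniform word $X$ from its channel output $Y$ and its syndrome. Call a word $x$ \emph{typical} if, for every $v$ and for both $D=D_v$ and $D=D_v\setminus B_v$,
\[
\Big|\sum_{i\in D}\log_2\frac1{P(x_i\mid Y_i)}-H|D|\Big|\le Hs_v/8 .
\]
Since $s_v^2/|D_v|\ge s/2$, Hoeffding's inequality shows that $X$ is typical with probability at least $1-n^{-3}$. The decoder looks for the unique typical word with the given syndrome.

Suppose that $x\ne X$ is such a word. Call a bundle \emph{heavy} if $x$ and $X$ differ on more than a fraction $\xi$ of it. Some bundle is heavy, because we have excluded the words of low weight above. The root bundle is not heavy. Take a connected component of heavy edges. Let $v_0$ be its top vertex, and let $v_1,\dots,v_q$ be the children of its vertices that lie outside it. These vertices determine the component, and their bundles are not heavy. Let $G$ be the union of the heavy bundles of the component, and put $\sigma=\sum_{i=0}^qs_{v_i}\ge(q+1)s$.

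We have $G=(D_{v_0}\setminus B_{v_0})\setminus\bigcup_{i\ge1}D_{v_i}$. Typicality thus leaves at most $2^{H|G|+H\sigma/8}$ possibilities for $x$ on $G$. There are at most $2^{h(\xi)\sigma}$ possibilities on $B_{v_0},\dots,B_{v_q}$. By (\ref{eq:checks}), the vertices of the component have at least $H|G|+H\sigma/2-q$ random checks. Each of these vertices meets a heavy bundle, so each check is satisfied by $x-X$ with probability at most $(1+e^{-\xi s/2})/2$, independently of the others. As $(1+e^{-\xi s/2})^n\le2$, the component occurs with probability at most $2^{q+1}2^{-H\sigma/4}$. The sum over all components is at most
\[
\sum_{q\ge0}\left(2n\,2^{-Hs/4}\right)^{q+1}\le n^{-3}.
\]
The average error probability is $O(n^{-3})$. Some graph therefore has both degrees $O(s)$ and error probability at most $1/n$.

\emph{Layout.} Use a $2^J\times2^J$ array of tiles, and identify the vertices of height $j$ with its dyadic squares of side $2^j$. Spread the $O(2^js)$ variables and checks of each vertex evenly along the diagonal of its square. Route each edge along the row of its variable and then along the column of its check. The route stays in the square that owns the check.

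In the square of $v$, each row contains $O(s)$ variables of $N_v$, and each column contains $O(s)$ checks of $v$. Summing over heights, each tile meets $O(Js^2)$ wires and holds $O(Js)$ nodes. Give each node a block of side $O(s)$ on the diagonal of its tile, and give each wire a constant number of private tracks. A tile of side $O(Js^2)$ then suffices. The total area is $O(4^JJ^2s^4)=O(n\log^5n)$.\hfill$\blacksquare$

\end{document}
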